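\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Finding the strongest column with a follower load and an end mass: the critical load grows as the fourth power of the logarithm of the mass ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a follower force can be carried by an undamped cantilever of uniform stiffness that has a point mass at its loaded end, when a further mass, at most $\mu$ times as large, may be distributed along it in any way. Stability is understood in the spectral sense and is required on the whole load interval. We prove that the supremal dimensionless load has exact order $(\ln\mu)^4$ as $\mu\to\infty$. If the design must tolerate a fixed relative variation of the end mass, however small, the supremal load is $(1+o(1))(\ln\mu)^4/(4\pi^2)$, and explicit densities are asymptotically optimal. For a massless column with $n$ concentrated masses of unrestricted size, Kirillov and Overton conjectured that the square root of the supremal load is $\kappa_0+(n-1)\pi$, where $\kappa_0\approx4.4934$. We prove for every $n$ that this is a lower bound and is in error by less than $0.22$. Exact equality remains open.
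\end{abstract}

\section{Introduction}

A follower force turns with the tip of the rod on which it acts, staying tangent to the deflected axis. It has no potential, and a cantilever that carries it usually fails by flutter, an oscillation of growing amplitude. For the uniform cantilever, known as the Beck column, flutter begins at the dimensionless load $p\approx20.05$ \cite{Beck}. In the laboratory the force comes from a device of appreciable mass, such as a rocket motor or a friction mechanism \cite{SLK,Bigoni}. The appropriate model is then the Pfl\"uger column, which has a point mass at the loaded end \cite{Pfluger,Bolotin}.

Unlike a buckling load, a flutter load depends on where the inertia is placed. Numerical optimization of the distribution of material has raised it many times over \cite{Claudon,HW,Ringertz,LS}, but these computations give no limit on what is possible. The critical load is a discontinuous function of the design, and the mode that fails changes as the design improves. Kirillov \cite{Kirillov} solved the problem of optimal mass distribution for the two-link Ziegler pendulum, and observed that no rigorously optimal solution appeared to be known for a distributed system.

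The closest earlier work is that of Kirillov and Overton \cite{KO}, who placed $n$ point masses on a massless rod of uniform stiffness. From an analysis of $n=2$ and computations for $n\le5$, they conjectured that the supremum of $\kappa=\sqrt p$ is $\kappa_0+(n-1)\pi$, where $\kappa_0$ is the least positive root of $\tan\kappa=\kappa$. Their optimum is approached only as the ratios of the other masses to the end mass tend to infinity. When they bounded these ratios by $10$, the best value of $\kappa$ found for $n=3$ fell by about $30\%$. They proposed distributed masses and robust stability constraints as the next problems.

These observations suggest that the scarce resource is the mass ratio rather than the number of masses. Our main purpose is to find what load a given ratio can buy. We keep the stiffness uniform and admit every distribution of mass, discrete or continuous, whose total is at most $\mu$ times the end mass. Theorem~\ref{main} shows that the supremal load has order $(\ln\mu)^4$ for large $\mu$. When the end mass is known only within a tolerance, as for a motor that is burning its fuel, the theorem gives the asymptotic value $(\ln\mu)^4/(4\pi^2)$. On a logarithmic scale the asymptotically optimal density is $\mu^{\sqrt{1-\xi}}$, where $\xi$ is the relative distance from the clamp, with a modification near the clamp. We know of no earlier upper bound on the critical load that holds for all mass distributions with a given ratio.

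Section~\ref{model} sets up the model. Section~\ref{discrete} establishes the formula of Kirillov and Overton for all $n$ up to an error below $0.22$. Section~\ref{upper} proves the upper bounds of Theorem~\ref{main}. There we treat the follower force as a feedback that has to stabilize about $\kappa/\pi$ buckling modes, and use a sum rule in the spirit of Bode's integral \cite{Bode,FL}. Section~\ref{lower} constructs the matching columns and shows that their whole spectrum is stable. The spacing of their frequencies is reminiscent of the tapered poles in root-exponential rational approximation \cite{Newman,TNW}, although we use no result from that theory.

\section{An elastic column with an arbitrary distribution of mass}\label{model}

Scale the length $l$ and the bending stiffness $EI$ to one, so that a force $P$ becomes $p=\kappa^2=Pl^2/EI$. The mass along the column is a finite nonnegative measure $m$ on $(0,1)$, which may have atoms. A mass $M$ is fixed at $\xi=1$, and $\rho$ denotes $m$ together with this atom. Motions proportional to $e^{\sigma t}$ satisfy, with $s=\sigma^2$,
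\begin{equation}\label{bvp}
y''''+py''+smy=0,\quad y(0)=y'(0)=y''(1)=0,\quad y'''(1)=sMy(1).
\end{equation}
Let $H=\{y\in H^2(0,1):y(0)=y'(0)=0\}$ and
\[
Q_p(y,z)=\int_0^1(y''\bar z''-py'\bar z')\,d\xi,\qquad (y,z)=\int y\bar z\,d\rho .
\]
The weak form of \eqref{bvp} is
\begin{equation}\label{weak}
Q_p(y,z)+s(y,z)+py'(1)\bar z(1)=0\quad\text{for all }z\in H.
\end{equation}
Equivalently, $y(\xi)+s\int G(\xi,\zeta)y(\zeta)\,d\rho(\zeta)=0$, where
\[
G(\xi,\zeta)=\int_0^{\min(\xi,\zeta)}(\xi-u)\,\frac{\sin\kappa(\zeta-u)}{\kappa}\,du .
\]
We call the column \emph{stable} at the load $p$ if
\begin{itemize}
\item[(S1)] every eigenvalue $s$ is real and negative;
\item[(S2)] $Q_p$ is positive definite on $H_\infty=\{y\in H:y=0\text{ on }\operatorname{supp}\rho\}$.
\end{itemize}
Condition (S2) says that the massless parts do not buckle when the masses are held still. It is vacuous for a positive density. For point masses it first fails at the divergence boundary of \cite{KO}, where an eigenvalue passes through infinity, as the next lemma shows.

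\begin{lemma}\label{minor}
Let $0<\alpha_1<\dots<\alpha_k\le1$. The determinant $\det[G(\alpha_i,\alpha_j)]$ vanishes exactly at the buckling loads of the rod $[0,\alpha_k]$ that is clamped at $0$ and simply supported at $\alpha_1,\dots,\alpha_k$. It is positive for all $p$ below the least of these loads, and in particular for $p\le0$.
\end{lemma}

\begin{proof}
If $(F_j)$ is a null vector, then $y=\sum_jF_jG(\cdot,\alpha_j)$ vanishes at the supports and has $y''=0$ on $[\alpha_k,1]$, so it is a buckling mode. Conversely, a buckling mode continued linearly beyond $\alpha_k$ has this form, with $F_j$ the jumps of $y'''$. Buckling loads are positive, and at $p=0$ the matrix is positive definite.
\end{proof}

For $0<\beta\le1$, let $K_\beta(\mu)$ be the supremum of the numbers $K$ with the following property. There is a measure $m$ of total mass at most $\mu$ for which the column is stable at every load $0\le p\le K^2$ and every end mass $\beta\le M\le1$. Thus $\beta=1$ means that the end mass is prescribed exactly.

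\begin{theorem}\label{main}
For every fixed $\beta\in(0,1)$,
\begin{equation}\label{robust}
\lim_{\mu\to\infty}\frac{K_\beta(\mu)}{\ln^2\mu}=\frac1{2\pi}.
\end{equation}
For an exactly prescribed end mass,
\begin{equation}\label{exact}
\frac1{2\pi}\le\liminf_{\mu\to\infty}\frac{K_1(\mu)}{\ln^2\mu}\le\limsup_{\mu\to\infty}\frac{K_1(\mu)}{\ln^2\mu}\le\frac1{\ln5}.
\end{equation}
The lower bounds are realized by densities that are positive and analytic on $(0,1)$, and whose eigenvalues are negative and simple for all $0\le M\le1$ throughout the load interval.
\end{theorem}

The upper bounds do not assume semisimple eigenvalues, so the theorem is unchanged if semisimplicity is added to (S1). The same is true of Theorem~\ref{nmass} below.

\section{The supremal load for the massless column carrying $n$ concentrated masses}\label{discrete}

Let $\hat\kappa_n$ be the supremum of the numbers $K$ for which some column with at most $n$ point masses, one of them at $\xi=1$, is stable for $0\le p\le K^2$. The sizes of the masses are unrestricted. Let $\kappa_0<\kappa_1<\cdots$ be the positive roots of $\tan\kappa=\kappa$.

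\begin{theorem}\label{nmass}
For every $n\ge1$,
\[
\kappa_0+(n-1)\pi\le\hat\kappa_n\le\kappa_{n-1}<\kappa_0+(n-1)\pi+0.22 .
\]
\end{theorem}

\begin{proof}
The clamped--pinned rod has the buckling loads $\kappa_j^2$. The space $H_\infty$ arises from it by at most $n-1$ further linear constraints. By the min--max principle, used as in the theory of optimally placed supports \cite{OA}, condition (S2) fails at $p=\kappa_{n-1}^2$. Moreover $\kappa_{n-1}<(n+\frac12)\pi$ and $\frac32\pi-\kappa_0<0.22$.

For the lower bound put $K=\kappa_0+(n-1)\pi$, and place the mass $\varepsilon^{k-1}$ at $\alpha_k=(\kappa_0+(k-1)\pi)/K$, $k=1,\dots,n$. Taken alone, the first span (clamped--pinned) and each later span (pinned--pinned) buckle at $p=K^2$. For $p<K^2$, therefore, (S2) holds, and by Lemma~\ref{minor} the leading principal minors $D_k$ of $[G(\alpha_i,\alpha_j)]$ are positive. The characteristic polynomial is
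\[
1+\sum_{k=1}^n\varepsilon^{k(k-1)/2}\,(D_k+O(\varepsilon))\,s^k .
\]
At $s=-\varepsilon^{1/2-k}$, $k=0,\dots,n$, the term of degree $k$ dominates as $\varepsilon\to0$, uniformly on compact subsets of $0\le p<K^2$. The signs alternate, so there are $n$ simple negative roots.
\end{proof}

In view of \eqref{exact}, a column with $n$ masses that reaches $\kappa\sim\pi n$ must have a total mass at least $\exp\bigl((\sqrt{\pi\ln5}-o(1))\sqrt n\bigr)$ times its end mass. Large mass ratios are thus unavoidable.

\section{Derivation of the upper bound for an arbitrary distribution of mass}\label{upper}

Fix $\delta\in(0,1)$. Suppose that $m$ has mass at most $\mu$, where $\mu\ge1$, and that the column is stable for $0\le p\le K^2$ and $\beta\le M\le1$. We may assume that $K$ is large. In this section $C$ and $c$ denote positive constants depending only on $\beta$ and $\delta$, and $\ln^\pm x=\max(\pm\ln x,0)$.

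\subsection{The follower force as a feedback}

Let $y_1,y_2\in H$ be the responses of the column under a dead load to a unit end force and a unit end moment:
\[
Q_p(y_1,z)+s(y_1,z)=\bar z(1),\qquad Q_p(y_2,z)+s(y_2,z)=\bar z'(1)\qquad(z\in H).
\]
They exist for $p\geq0$ and nonreal $s$. Indeed, a homogeneous solution vanishes $\rho$-almost everywhere, hence is a multiple of $1-\cos\kappa\xi$ with $\cos\kappa=0$, hence is zero because $y(1)=0$. Put
\[
R_{11}=y_1(1),\quad R_{12}=y_1'(1)=y_2(1),\quad R_{22}=y_2'(1),\quad h=1+pR_{12}.
\]
Wherever the responses exist, \eqref{weak} shows that $s$ is an eigenvalue if and only if $h(s,p)=0$. Let $R_0$ be the analogue of $R_{22}$ on the subspace $y(1)=0$. Considering $y_2-(R_{12}/R_{11})y_1$ gives
\begin{equation}\label{schur}
R_{12}^2=R_{11}(R_{22}-R_0).
\end{equation}
Adding $M'$ to the end mass produces the changes
\begin{equation}\label{change}
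R_{1j}\mapsto\frac{R_{1j}}{1+sM'R_{11}},\qquad h\mapsto\frac{h+sM'R_{11}}{1+sM'R_{11}}.
\end{equation}

These functions have resonances at loads that depend on the design, so we estimate them on average. For $r>0$ and $0<\theta<\pi$, let $X^{r,\theta}(\kappa)$ be the value of a function $X(s,p)$ at
\[
s=r(2\kappa/K)^{2\theta/\pi}e^{i\theta},\qquad p=\kappa^2 .
\]
Let $\omega$ be the probability measure $4K\,d\kappa/(\pi(K^2+4\kappa^2))$ on $(0,\infty)$.

\begin{lemma}\label{average}
For $X=R_{11},R_{12},R_{22},R_0$ we have
\begin{equation}\label{plus}
\int|X^{r,\theta}|^{1/4}d\omega\le C,\qquad\int\ln^+|h^{r,\theta}|\,d\omega\le C\ln K .
\end{equation}
If $M=1$, then also
\begin{equation}\label{minus}
\int\ln^-|h^{r,\theta}|\,d\omega\le\ln^-r+C\ln K .
\end{equation}
\end{lemma}

\begin{proof}
For $\Re w>0$ set $p=-w^2$ and $s=r(2w/K)^{2\theta/\pi}$. The three terms of $Q_p(y,y)+s(y,y)$ have arguments between $0$ and $2\arg w$. By the Lax--Milgram lemma the responses exist and are analytic in $w$.

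Let $X$ be one of $R_{11}$, $R_{22}$, $R_{11}+2R_{12}+R_{22}$, $R_0$. Then $\bar X$ is the value of this form on the corresponding response, so $|\arg X|<\pi$. Thus $\sqrt2\,\Re X^{1/4}$ is a harmonic majorant of $|X|^{1/4}$. At $w=K/2$ the form dominates $\int|y''|^2$, so $0<X\le C$. The boundary values at $w=\pm i\kappa$ are $X^{r,\theta}$ and its conjugate, and $\omega$ is the harmonic measure at $K/2$ with the two half-axes identified. Fatou's lemma gives the first bound in \eqref{plus}, and the second follows from it.

Since $|h|^{1/12}\le1+|w|^{1/4}+|R_{12}|^{1/4}$ has a harmonic majorant, $h$ lies in a Hardy class. Jensen's inequality \cite{Duren} gives
\[
\int\ln|h^{r,\theta}|\,d\omega\ge\ln|h(r,-K^2/4)| .
\]
For $p\le0$, the Fredholm determinant of $G$ on $L^2(m)$ has nonnegative Taylor coefficients in $s$, by Lemma~\ref{minor}. So the column without an end mass has no eigenvalue $s>0$, and its function $h(r,p)$ is positive, by continuity from $p=0$. Adding the end mass and using \eqref{change}, we obtain $h\ge rR_{11}$ at $(r,-K^2/4)$. At this point also $R_{12}^2\le R_{11}R_{22}\le CR_{11}$, so either $h\ge\frac12$ or $R_{11}\ge cK^{-4}$. Hence $h\ge\min(\frac12,crK^{-4})$. Together with \eqref{plus} this proves \eqref{minus}.
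\end{proof}

\subsection{A sum rule}

For a given $M$, call $\kappa\in[1,K]$ \emph{good} if $|\cos\kappa|\ge1/K$ and $|R_{22}(s_*,\kappa^2)|\le K^4$, where $s_*=2iK^9\kappa$. By \eqref{plus} with $r=K^{10}$ and $\theta=\pi/2$, the remaining points of $[0,K]$ have $\omega$-measure at most $C/K$.

\begin{lemma}\label{sumrule}
Let $r_0=(\mu+1)^{-1}K^{-5}$ and $r_1=K^{11}$. If $\kappa$ is good, then
\[
\int_{r_0}^{r_1}\ln\left|\frac{h(re^{i\delta},\kappa^2)}{h(re^{i(\pi-\delta)},\kappa^2)}\right|\frac{dr}r\ge(\pi-2\delta)(\kappa-3).
\]
\end{lemma}

\begin{proof}
The form $Q_p$ is nondegenerate on $H$. Its negative index $N$ counts the Euler loads $((j-\frac12)\pi)^2$ below $p$, so $N\ge\kappa/\pi-\frac12$. Its Green's function is symmetric and bounded by $1/|\cos\kappa|\le K$, and defines a compact self-adjoint operator $\mathcal E$ on $L^2(\rho)$. We have
\[
y_2=(1+s\mathcal E)^{-1}f,\qquad f=\frac{1-\cos\kappa\xi}{p\cos\kappa},\qquad h(0,p)=\frac1{\cos\kappa}.
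\]

\emph{Poles.} The functions $\mathcal Eg$, regarded as elements of $H$, are dense in the $Q_p$-orthogonal complement of $H_\infty$, and $Q_p(\mathcal Eg,\mathcal Eg)=(\mathcal Eg,g)$. By (S2), $\mathcal E$ is injective and has exactly $N$ negative eigenvalues. With its eigenvalues $\lambda_j$ and real orthonormal eigenfunctions $\varphi_j$,
\[
R_{12}=\sum_j\frac{\lambda_j\varphi_j'(1)\varphi_j(1)}{1+s\lambda_j}.
\]
An eigenfunction with $\lambda_j<0$ cannot have $\varphi_j'(1)=0$ or $\varphi_j(1)=0$. Otherwise it would solve \eqref{weak} or the adjoint problem with $s=-1/\lambda_j>0$, contrary to (S1). In particular these eigenvalues are simple. Thus $h$ has exactly $N$ poles in $\Re s\ge0$, all simple and positive. By (S1) it has no zeros off the negative axis.

\emph{Large $s$.} We have
\[
M|R_{12}|^2\le(y_2,y_2)=\sum_j\frac{|(f,\varphi_j)|^2}{|1+s\lambda_j|^2},
\]
so $h\to1$ uniformly as $s\to\infty$ in $\Re s\ge0$. If $|s|\ge|s_*|$ and $\delta\le\arg s\le\pi-\delta$, then $|1+s\lambda_j|\ge c|1+s_*\lambda_j|$. At $s=s_*$ we have $(y_2,y_2)=|\Im R_{22}|/|s_*|\le K^{-5}$. Hence $|h-1|\le CK^{-1/2}<\frac12$ in this region.

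\emph{Small $s$.} For $|s|\le r_0$ the Neumann series gives $|h-h(0,p)|\le4K^{-3}<\frac12|h(0,p)|$.

Let $\phi$ be the continuous argument of $h$ in the upper half-plane that vanishes at $i\infty$. The argument principle in the right half-plane, with symmetry about the real axis, gives $\phi\to-\pi N$ as $s\to0$. For $\delta\le\theta\le\pi-\delta$ we conclude that
\[
\phi(r_1e^{i\theta})-\phi(r_0e^{i\theta})\ge\pi N-\pi/3\ge\kappa-3 .
\]
Now integrate the Cauchy--Riemann equation $\partial_\theta\ln|h|=-r\partial_r\phi$ with respect to $d\theta\,dr/r$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{main}}

For $1\le\kappa\le K$ the factor $(2\kappa/K)^{2\theta/\pi}$ lies between $K^{-2}$ and $4$. So, with $J=[r_0/4,K^{13}]$, every good $\kappa$ satisfies
\begin{equation}\label{key}
(\pi-2\delta)(\kappa-3)\le\int_J\Bigl(\ln^+|h^{r,\delta}(\kappa)|+\ln^-|h^{r,\pi-\delta}(\kappa)|\Bigr)\frac{dr}r .
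\end{equation}
We shall use the elementary bound
\begin{equation}\label{area}
\int_J(\ln^-r+C\ln K)\frac{dr}r\le\tfrac12(\ln\mu+C'\ln K)^2 .
\end{equation}

Take $M=1$ and integrate \eqref{key} over the good set with respect to $\omega$. Since $\int_0^K\kappa\,d\omega=K\ln5/(2\pi)$, Lemma~\ref{average} and \eqref{area} give
\[
(1-2\delta/\pi)K\ln5-C\le(\ln\mu+C\ln K)^2 .
\]
In particular $K=O(\ln^2\mu)$, so the term $\ln K$ is negligible. Letting $\mu\to\infty$ and then $\delta\to0$ proves the upper bound in \eqref{exact}.

Now let $\beta<1$. Write $h_M$ for the function with end mass $M$, and keep $h$, $R_{jk}$, $R_0$ for $M=1$. Let $\langle\cdot\rangle$ denote the mean over $M\in[\beta,1]$. By \eqref{change},
\[
|h_M|\ge\frac{|h+(M-1)sR_{11}|}{|h|+|sR_{11}|}\cdot\frac12\min\bigl(1,|h|+|sR_{11}|\bigr).
\]
The mean of $\ln^-$ of the first factor is at most $C$, whatever the complex numbers $h$ and $sR_{11}$ are. If $|h|<\frac12$ and $p\le K^2$, then \eqref{schur} gives $|R_{11}|\ge(4K^4|R_{22}-R_0|)^{-1}$. Hence
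\[
\langle\ln^-|h_M|\rangle\le\ln^-|s|+\ln^+|R_{22}-R_0|+C\ln K .
\]
Unlike \eqref{minus}, this holds at individual loads, so we can concentrate on the largest ones. Average \eqref{key} over $M\in[\beta,1]$ and over $\kappa\in[(1-\delta)K,K]$, using the normalized restriction of $\omega$ and discarding the pairs that are not good. This interval has $\omega$-measure at least $c$, so by \eqref{plus} the $\ln^+$ terms contribute at most $C\ln K$ for each $r$. We obtain
\[
(\pi-2\delta)(1-\delta)K-C\le\tfrac12(\ln\mu+C\ln K)^2,
\]
which proves the upper bound in \eqref{robust}.

\section{Construction of the asymptotically strongest column}\label{lower}

\subsection{The design}

Stretch the column to length $L$, let $x$ be the distance from the loaded end, and write the load as $t^2$. Then $\kappa=tL$, and we need stability for $0\le t\le1$.

Fix $0<\gamma<16/\pi$ and $\Gamma>0$. For small $\eta>0$ and any $V\ge0$ define
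\[
b_1(v)=\frac\gamma\eta\ln(1+e^{\eta v}),\qquad b_2(v)=\frac\Gamma\eta\ln(1+e^{\eta(V-v)}),\qquad b=\frac{b_1b_2}{b_1+b_2}.
\]
The density $m$ is given parametrically by
\begin{equation}\label{design}
x=\int_{-\infty}^vb(v')\,dv',\qquad m=\frac14\left(\frac{e^v}{b(v)}\right)^4,\qquad-\infty<v\le v_b .
\end{equation}
The clamp $x=L$ is at the point $v_b>V$ where $b_2(v_b)=\eta$. We shall prove the following.

\begin{theorem}\label{stable}
For every sufficiently small $\eta$ there is $M_\eta>0$ such that all eigenvalues of the column \eqref{design} are negative and simple whenever $V\ge0$, $0\le t\le1$ and $0\le M\le M_\eta$.
\end{theorem}

In this section and in the appendix, $C$ and $c$ depend only on $\gamma$ and $\Gamma$, while $C_\eta$ may also depend on $\eta$.

Theorem~\ref{stable} gives the lower bounds in Theorem~\ref{main}. The total mass is $\frac14\int_{-\infty}^{v_b}e^{4v}b^{-3}dv\le C_\eta e^{4V}$. Measuring masses in units of $M_\eta$, we may therefore take $V=\frac14\ln\mu-C_\eta$. Also
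\[
\lim_{V\to\infty}\frac L{V^2}=\int_0^1\frac{\gamma u\,\Gamma(1-u)}{\gamma u+\Gamma(1-u)}\,du ,
\]
which tends to $\gamma/2$ as $\Gamma\to\infty$. So $\liminf K_\beta(\mu)/\ln^2\mu\ge\gamma/32$ for every $\gamma<16/\pi$, as required. Away from the clamp, $x/L\approx(v/V)^2$ and $\ln m\approx4v$, which is the profile described in the introduction.

The function $b$ is analytic in $|\Im v|\le3$. There $|b_j'/b_j|\le(1+O(\eta))\eta$ and $\arg b_j=O(\eta)$. From $b'=(b/b_1)^2b_1'+(b/b_2)^2b_2'$ we get
\begin{equation}\label{bprop}
|b'/b|\le2\eta,\qquad|b'|\le C,\qquad\Re b'\le\gamma+C\eta .
\end{equation}
Because $\gamma<16/\pi$, we can fix $\delta\in(0,\frac1{10})$ and $\gamma'<4$ with $(\frac\pi4+3\delta)\gamma<\gamma'$. For small $\eta$,
\begin{equation}\label{imb}
\Im b\le\gamma'\quad\text{when}\quad0\le\Im v\le\tfrac\pi4+3\delta .
\end{equation}

\subsection{An equation for the characteristic function}

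We use the compound matrix method \cite{NR}. Put $D=d/dx$ and $q=sm$. Let $y_1,y_2$ now be the solutions of $D^4y+t^2D^2y+qy=0$ with $(y,Dy,D^2y,D^3y)$ equal to $(1,0,0,-sM)$ and $(0,1,0,0)$ at $x=0$. Write $[ij]=D^iy_1D^jy_2-D^iy_2D^jy_1$ and $\Phi=[01]$. The eigenvalues, with multiplicity, are the zeros of $\Delta(s)=\Phi(L)$.

The quantity $[03]-[12]+t^2[01]$ is constant and equal to $t^2$. Put $\chi=2[12]+t^2$ and $I=2[23]+t^4-2q\Phi$. Differentiation gives
\begin{equation}\label{five}
(D^2+t^2)\Phi=\chi,\qquad(D^2+t^2)\chi=4q\Phi+I,\qquad DI=-2(Dq)\Phi .
\end{equation}
Let $J_\pm f=\int_0^xe^{\pm it(x-x')}f(x')\,dx'$ and $G_0=(\sin tx-tx\cos tx)/t^3$. Since $q(0)=0$, the initial conditions yield
\begin{equation}\label{volterra}
\Phi=1+sMG_0+\mathcal T\Phi,\qquad\mathcal Tf=J_+^2J_-^2\Bigl(4qf-2\int_0^x(Dq)f\,dx'\Bigr).
\end{equation}

All these functions continue analytically in $v$. Write $s=z^4$ and
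\[
w=ze^v,\qquad k=\frac{dw}{dx}=\frac wb,\qquad\tau=tb,\qquad\psi=\frac{|w|}{1+\tau(\Re v)} .
\]
Then $4q=k^4$. The number $\psi$ compares inertia with load. It depends only on $\Re v$, and its logarithmic derivative is $1+O(\eta)$. Let $w_*$ be the value of $|w|$ at which $\psi=1$. We first show that $\Phi$ stays near $1$ while $\psi$ is small. This is the step that determines the constant $1/(2\pi)$.

\begin{lemma}\label{light}
Let $\alpha=(4-\gamma')/5$. There is $c_0\in(0,\frac12)$ such that, for $\psi\le c_0$ and $|\Im v|\le\frac\pi4+2\delta$,
\[
|\Phi-1|\le C\psi^{4-4\alpha}+C_\eta M(1+|s|),
\]
where $Cc_0^{4-4\alpha}\le\frac14$.
\end{lemma}

\begin{proof}
We work in the domain $\psi\le c_0$, $|\Im v|\le\frac\pi4+3\delta-\delta\psi^\alpha$. In the majorants below, $b$ and $\tau$ are evaluated at $\Re v$. Suppose that $f$ is analytic, that $|f|\le F(\Re v)$, and that
\[
\tilde F=\frac{Fb}{(1+\tau)\psi^\alpha}
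\]
has logarithmic derivative at least $\gamma'+\alpha/2$. We claim that $|J_\pm f|\le C\tilde F$.

For $J_-$, integrate along the upper boundary and then vertically down. The kernel has modulus $\exp(t\Im(x-x'))$. By \eqref{imb} and the slope of the boundary, the derivative of $t\Im x$ along it, with respect to $\Re v$, is at most $\phi=\gamma'-c\tau\psi^\alpha$. Since $Fb\le C(\tilde F'-\phi\tilde F)$, this part of the integral is at most $C\tilde F$. On the vertical segment the kernel is at most $e^{-c\tau|v-v'|}$, which contributes at most $CFb/(1+\tau)\le C\tilde F$. For $J_+$ use the lower boundary. This proves the claim.

The bracket in \eqref{volterra} is at most $C|w|^4b^{-4}\sup|f|$. Apply the claim four times. The last majorant has logarithmic derivative $\gamma'+\alpha+O(\eta)$, and we obtain $|\mathcal Tf|\le C\psi^{4-4\alpha}\sup|f|$. So $\mathcal T$ is a contraction for small $c_0$.

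It remains to bound $sG_0$. With $v_+=\max(\Re v,0)$ we have $|x|\le C_\eta(1+v_+)^2$ and $|\Im x|\le\gamma'v_++C_\eta$. The condition $\psi\le1$ gives $|s|e^{4\Re v}\le C_\eta(1+v_+)^4$. Since $|G_0|\le|x|^3e^{t|\Im x|}$ and $\gamma'<4$, it follows that $|sG_0|\le C_\eta(1+|s|)$.
\end{proof}

\subsection{Emergence of the dominant solution}

Put $\partial=d/dw$, $\nu=\tau/w$, $r=\partial k/k=(1-b'/b)/w$, and
\[
f_\pm=\chi\pm k^2\Phi,\qquad g_\pm=(D\chi\pm k^2D\Phi)/k,\qquad f_0=I/k^2 .
\]
Then \eqref{five} becomes
\begin{equation}\label{system}
\begin{aligned}
\partial f_\pm&=g_\pm\pm r(f_+-f_-),\\
\partial g_\pm&=(\pm1-\nu^2)f_\pm+f_0-rg_\mp,\\
\partial f_0&=-r(f_+-f_-+2f_0).
\end{aligned}
\end{equation}
Let $Y$ be the vector with components
\[
Y_{\pm1}=f_++f_0\pm g_+,\qquad Y_{\pm i}=f_--f_0\mp ig_-,\qquad Y_0=f_0 .
\]
It satisfies $\partial Y=(A+rB+\nu^2B_1)Y$ with constant matrices, where $A=\operatorname{diag}(1,-1,i,-i,0)$ and $B$ has zero diagonal. Also
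\begin{equation}\label{PhiY}
4k^2\Phi=Y_1+Y_{-1}-Y_i-Y_{-i}-4Y_0 .
\end{equation}
For large $|w|$, the substitution $Y=(1+rS)Z$ with $SA-AS=B$ gives
\begin{equation}\label{lev}
\partial Z=(A+E)Z,\qquad E=O\bigl((1+|\tau|^2)/|w|^2\bigr).
\end{equation}

Call $Y$ \emph{dominant} if $Y_1\ne0$ and $|Y_1|$ is at least the Euclidean norm of the other four components. We follow $Y$ along the positive $w$-axis, which is the line $\Im v=-\arg z$. For $w\ge w_*$ we have $|r|+|\nu|\le C(w_*/w)^{1-2\eta}$. Hence there is a constant $C_0$ such that dominance, once attained at some $w\ge C_0w_*$, persists for all larger $w$.

\begin{lemma}\label{launch}
{\rm(a)} There are constants $\varepsilon_0$ and $C_1$ with the following property. If $\eta\le\varepsilon_0$, if the last term in Lemma~\ref{light} is at most $\varepsilon_0$, and if $|\arg z|\le\frac\pi4+\delta$, then $Y$ is dominant for $w\ge C_1w_*$.

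{\rm(b)} For each small $\eta$ there is $A_\eta$ with the following property. If $|z|\ge A_\eta$ and $|\arg z|\le\frac\pi4+\frac\eta8$, then $Y$ is dominant for $w\ge A_\eta$, whatever $M\ge0$ is.
\end{lemma}

\begin{proof}
(a) Consider any sequence of parameters along which $\eta$ and the last term in Lemma~\ref{light} tend to zero. It suffices to show that, along a subsequence, $Y$ is dominant at a point between $C_0w_*$ and a fixed multiple of $w_*$. Put $T=w_*-1$, the value of $\tau(\Re v)$ where $\psi=1$. The case $T\to\infty$ involves a turning point and is treated in the appendix.

Suppose that $T$ has a finite limit $T_0$. On compact subsets of $w>0$, $\tau\to T_0$ and $r\to1/w$. By Lemma~\ref{light}, Cauchy's estimates and \eqref{system}, a subsequence of $\Phi$ converges, with its derivatives, to a solution of
\[
(\vartheta^2+T_0^2)^2\vartheta\Phi=w^4(\vartheta+2)\Phi,\qquad\vartheta=w\partial ,
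\]
that tends to $1$ as $w\to0$. The exponents at $0$ are $0$ and $\pm iT_0$, so the only such solution is
\begin{equation}\label{series}
\sum_{n\ge0}w^{4n}\prod_{j=1}^n\frac{4j-2}{4j\,(16j^2+T_0^2)^2}.
\end{equation}
After multiplication by constants, the vectors $Y$ converge too. In the limit system the matrix $E$ of \eqref{lev} is integrable at infinity. By Levinson's theorem \cite[Ch.~3]{CL}, $e^{-w}Y\to(a,0,0,0,0)$ as $w\to\infty$, and $Y$ is bounded if $a=0$. The series \eqref{series} has positive coefficients and is unbounded, so \eqref{PhiY} forces $a\neq0$. The limit solution is therefore strictly dominant at a large fixed $w$, and so are the late members of the subsequence.

(b) Fix $\eta$ and take a sequence with $|z|\to\infty$. For bounded $w$ we have $\Re v\to-\infty$. Uniformly in $V$ and $t$, it follows that $\tau\to0$, $w_*\to1$, $b'/b\to\eta$, and $x\sim x_0X$, where $X=w^\eta$ and $x_0=\gamma\eta^{-2}z^{-\eta}$.

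Write $\Phi=\Phi^0+sMx_0^3\Phi^1$, where $\Phi^0$ and $\Phi^1$ solve \eqref{volterra} with the free terms $1$ and $G_0/x_0^3$. They converge to the solutions of the same Volterra equation in the variable $X$, with $t=0$, with free terms $1$ and $X^3/3$, and with $q$ a positive multiple of $X^{4/\eta-4}$. The Neumann series of both limits consist of positive multiples of increasing powers of $X$. As in (a), both limits have $a\ne0$, and \eqref{PhiY} shows that $a>0$ for both.

For $M>0$ we have
\[
|\arg(sMx_0^3)|\le(4-3\eta)\left(\tfrac\pi4+\tfrac\eta8\right)<\pi ,
\]
so the two contributions cannot cancel. A subsequence of $\Phi/(1+|sMx_0^3|)$ thus converges to a solution with $a\ne0$, and we conclude as before.
\end{proof}

\subsection{Proof of Theorem~\ref{stable}}

Put $w_b=ze^{v_b}$, the value of $w$ at the clamp, and $z_\eta=2\max(A_\eta^2,(8/\eta)^4)$. Choose $M_\eta$ so small that the last term in Lemma~\ref{light} is at most $\eta$ whenever $M\le M_\eta$ and $|z|\le z_\eta$. Let $z_0^4$ be an eigenvalue. By symmetry we may assume $0\le\arg z_0\le\pi/4$. Put $\Lambda=|z_0|e^{v_b}$.

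\emph{High frequencies.} We show that $z_0^4$ is negative and simple if $\Lambda\ge W$, where the constant $W$ is independent of $\eta$. Here $o(1)$ refers to $\Lambda\to\infty$. Let $z$ range over
\[
\bigl|\ln|z/z_0|\bigr|\le\tfrac12,\qquad0\le\arg z\le\tfrac\pi4+\Lambda^{-1/4},
\]
and let $\Pi$ be the trapezoid with vertices $\Lambda^{1/2}$, $i\Lambda^{1/2}$, $4i\Lambda$, $4\Lambda$. It contains $w_b$. Since $b(v_b)\le\eta$, \eqref{bprop} gives $|\tau|\le C\Lambda^{2\eta}$ on $\Pi$, and $w_*\le C\Lambda^{2\eta}$. The integral of $|E|$ along any segment in $\Pi$ is therefore $O(\Lambda^{4\eta-1/2})=o(1)$.

For each $\lambda\in\{0,\pm1,\pm i\}$, let $\mathbf e_\lambda$ be the corresponding unit vector. Equation \eqref{lev} has a solution $Z=e^{\lambda w}U$ with $U=\mathbf e_\lambda+o(1)$ on $\Pi$, analytic in $z$. To obtain it, solve by contraction
\[
U_{\lambda'}(w)=(\mathbf e_\lambda)_{\lambda'}+\int_{w_{\lambda'}}^we^{(\lambda'-\lambda)(w-w')}(EU)_{\lambda'}(w')\,dw' .
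\]
Here $w_{\lambda'}$ is a vertex of $\Pi$ that maximizes $\Re((\lambda'-\lambda)w)$, so the kernel has modulus at most one on the straight path. Consequently
\[
Y=\sum_\lambda c_\lambda(z)e^{\lambda w}(\mathbf e_\lambda+o(1))\quad\text{on }\Pi,
\]
with analytic coefficients $c_\lambda$.

At $w=\Lambda^{1/2}$ the vector $Y$ is dominant, by Lemma~\ref{launch}(a) if $|z|\le z_\eta$ and by Lemma~\ref{launch}(b) otherwise. Hence $c_1\ne0$ and $|c_\lambda/c_1|\le e^{C\Lambda^{1/2}}$ for all $\lambda$. If $\arg z\le\frac\pi4-\frac14\Lambda^{-1/4}$, then $\Re((1-\lambda)w_b)\ge c\Lambda^{3/4}$ for every $\lambda\ne1$, and \eqref{PhiY} gives $\Delta\ne0$. So $\arg z_0$ is within $\frac14\Lambda^{-1/4}$ of $\pi/4$.

In the sector $|\arg z-\frac\pi4|\le\Lambda^{-1/4}$, Lemma~\ref{launch} also applies to $-iz$, which gives the same $s$. This substitution replaces $w$ by $-iw$ and permutes the components of $Y$ up to sign, with $Y_{-i}$ taking the place of $Y_1$. Hence $c_{-i}\ne0$ and $\bigl|\ln|c_1/c_{-i}|\bigr|\le C\Lambda^{1/2}$. At the clamp,
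\[
4k^2\Delta=c_1e^{w_b}(1+o(1))-c_{-i}e^{-iw_b}(1+o(1)),
\]
where the other three terms have been absorbed into the first. The zeros of $\Delta$ in the sector are thus those of $e^\Psi-1$, where
\[
\Psi=(1+i)w_b+\Psi_1,\qquad\Psi_1\text{ is analytic},\qquad|\Re\Psi_1|\le C\Lambda^{1/2}.
\]
On the arc $|z|=|z_0|$, $|\arg z-\frac\pi4|\le\frac14\Lambda^{-1/4}$, the gradient estimate for harmonic functions gives $z\Psi_1'(z)=O(\Lambda^{3/4})$. Therefore
\[
\frac{d\Psi}{d\arg z}=-\sqrt2\,\Lambda\,(1+o(1)).
\]
So $\Re\Psi$ is strictly monotone on the arc, and the arc contains at most one zero, which is simple. Both $z_0$ and its mirror image $i\bar z_0$ are zeros. They must coincide, so $z_0^4<0$.

\emph{Low frequencies.} Now let $\Lambda\le W$, and let $\eta\to0$. For bounded $w_b$ we eventually have $|z|\le z_\eta$. Also $\tau\to0$ whenever $v-v_b$ is bounded. The argument that led to \eqref{series}, applied along the real $v$-axis, shows that $\Delta$ converges to \eqref{series} with $T_0=0$ and $w=w_b$. The convergence is uniform for bounded $w_b$, and uniform in $V$, $t$ and $M\le M_\eta$.

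The limit is the characteristic function of an unloaded semi-infinite cantilever with exponentially decaying density. That problem is self-adjoint and positive, so its zeros in $w_b^4$ are negative. They are also simple. Otherwise some eigenfunction would have $y=y'=y''=0\ne y'''$ at the clamp. Then $|y'''|$ would increase away from the clamp, violating the free-end condition. By Hurwitz's theorem and symmetry about the real axis, the zeros of $\Delta$ with $|w_b|\le W$ are negative and simple for small $\eta$.

This proves Theorem~\ref{stable}, and with it Theorem~\ref{main}.

\section{Concluding Remarks}

For an undamped column of uniform stiffness with an end mass, redistributing inertia can raise the critical follower load only like $(\ln\mu)^4$, and it can achieve that rate. With a tolerance on the end mass, the sum rule and the design \eqref{design} give the same constant, so the optimization problem is solved asymptotically.

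Two gaps remain. We have not removed the error of $0.22$ in Theorem~\ref{nmass}, so the exact formula of Kirillov and Overton is still a conjecture for general $n$. Nor have we determined the constant in \eqref{exact} for an exactly prescribed end mass. Theorem~\ref{main} is asymptotic and gives no numerical values at moderate $\mu$. Damping and variable stiffness are not treated here.

\appendix
\section{Passage through the turning point}

We complete the proof of Lemma~\ref{launch}(a) in the case $T\to\infty$. Put $\epsilon=1/T$ and $u=w/T$, and denote $d/du$ by a dot. Divide all the unknowns in \eqref{system} by $t^2$. Let $u_0=c_0/2$, and fix a large constant $u_1\ge2C_0$. On $[u_0,u_1]$, \eqref{bprop} gives $\tau=T+O(1)$ and $b'/b=O(\epsilon)$. Hence
\[
\nu^2=u^{-2}+O(\epsilon),\qquad Tr=u^{-1}+O(\epsilon),
\]
and by analyticity these relations may be differentiated. Put
\[
d=|1-u|,\qquad\Omega=|u^{-2}-1|^{1/2},\qquad\Omega_-=(u^{-2}+1)^{1/2},
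\]
and introduce
\[
a_0=f_0/\Omega,\qquad a_+=\Omega f_++\operatorname{sgn}(u-1)\,a_0,\qquad a_-=\Omega_-f_--f_0/\Omega_- .
\]
Let $N$ be the Euclidean norm of $(a_0,a_+,g_+,a_-,g_-)$.

\emph{Before the turning point.} For $u<1$ and $d\ge\epsilon^{2/3}$ we have $|f_+|\le CN/\sqrt d$, $\Omega^2=2d(1+O(d))$ and $\dot f_0=-f_++O(N)$. Up to errors $O(N/\sqrt d)$, system \eqref{system} reads
\begin{gather*}
\dot a_0=-\frac{a_+}{2d},\qquad\dot a_+=T\Omega g_+-\frac{a_0}{2d},\qquad\dot g_+=-T\Omega a_+,\\
\dot a_-=T\Omega_-g_-,\qquad\dot g_-=-T\Omega_-a_- .
\end{gather*}
The large terms are rotations, so every solution satisfies
\begin{equation}\label{gronwall}
\dot N\le\Bigl(\frac1{2d}+\frac C{\sqrt d}\Bigr)N .
\end{equation}
Let $\Phi_0=\ell(1-\nu^{-4})^{-1/2}$, with the constant $\ell$ chosen so that $\Phi_0=\Phi$ at $u_0$. By Lemma~\ref{light}, $c\le|\ell|\le C$. The functions
\[
f_\pm=(1\pm\nu^{-2})\Phi_0,\qquad g_\pm=(1\pm\nu^{-2})\epsilon\dot\Phi_0,\qquad f_0=(\nu^2-\nu^{-2})\Phi_0
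\]
satisfy the equations for $\dot f_\pm$ and $\dot f_0$ exactly, and those for $\dot g_\pm$ with residual $O(\epsilon d^{-5/2})$. By Lemma~\ref{light} and Cauchy's estimates, the $v$-derivatives of $\Phi$ at $u_0$ are bounded. So the true solution differs from this approximation by $O(\epsilon)$ at $u_0$. By \eqref{gronwall} and variation of constants, the norm of the difference is at most
\begin{equation}\label{error}
Cd^{-1/2}\Bigl(\epsilon+\epsilon\int_d^1d_1^{-2}\,dd_1\Bigr)\le C\epsilon d^{-3/2}.
\end{equation}

\emph{At the turning point.} Put $u=1+\epsilon^{2/3}\zeta$, $F=\epsilon^{1/3}f_+$ and $F_0=\epsilon^{-1/3}f_0$. By \eqref{error}, the quantities $F,g_+,F_0,a_-,g_-$ are bounded at $\zeta=-1$. On bounded $\zeta$-intervals, \eqref{system} gives
\[
\frac{dF}{d\zeta}=g_+,\qquad\frac{dg_+}{d\zeta}=2\zeta F+F_0,\qquad\frac{dF_0}{d\zeta}=-F ,
\]
while $(a_-,g_-)$ only rotates. All errors are $O(\epsilon^{1/3})$ times the norm of the five unknowns. Along a subsequence, $\ell$ converges and $F$ converges to a solution of
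\[
F'''=2\zeta F'+F .
\]
The solutions of this equation are the combinations of $\operatorname{Ai}^2$, $\operatorname{Ai}\operatorname{Bi}$ and $\operatorname{Bi}^2$, evaluated at $2^{-1/3}\zeta$. By \eqref{error}, $|\zeta|^{1/2}F\to\ell\ne0$ as $\zeta\to-\infty$. The asymptotics of the Airy functions \cite{Olver} then force $F$ to be a nonzero multiple of $\operatorname{Ai}^2+\operatorname{Bi}^2$.

As $\zeta\to+\infty$ this function grows exponentially, with $F'\sim\sqrt{2\zeta}\,F$ and $F_0=O(F/\sqrt\zeta)$. For any sufficiently large fixed $R$, the late members of the subsequence therefore satisfy, at $\zeta=R$,
\begin{equation}\label{cone}
|a_++g_+|>10\,\bigl|(a_+-g_+,\,a_0,\,a_-,\,g_-)\bigr| .
\end{equation}

\emph{After the turning point.} On $1+R\epsilon^{2/3}\le u\le u_1$, up to errors $O(N/d)$,
\[
\dot a_+\pm\dot g_+=\pm T\Omega\,(a_+\pm g_+),\qquad\dot a_0=0 ,
\]
and $(a_-,g_-)$ rotates. Here $T\Omega\ge cR^{3/2}/d$, with constants that may depend on $u_1$ but not on $R$. For large $R$, inequality \eqref{cone} therefore persists up to $u_1$.

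Since $u_1$ is large, $\Omega$ and $\Omega_-$ are close to $1$ there. Then $a_+\pm g_+$, $a_-\mp ig_-$ and $a_0$ differ from $Y_{\pm1}$, $Y_{\pm i}$ and $Y_0$ by small multiples of $N$. So \eqref{cone} implies that $Y$ is dominant at $w=u_1T$, as required.

\end{document}
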